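# LOG-DENSITY DECONVOLUTION BY WAVELET THRESHOLDING: A SHORT PROOF BY CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bigot and Van Bellegem (2006) estimate a density from noisy data by matching an exponential family to thresholded Meyer wavelet coefficients. We give a short, self-contained proof of their Kullback-Leibler rate $(\log n/n)^{2s/(2s+2\nu+1)}$ under their hypotheses: the noise is ordinary smooth of order $\nu>1/2$, and the log-density lies in a ball of the periodic Besov space $B^s_{p,p}$, with $s>\nu+1/2$ and $1/p=1/2+s/(2\nu+1)$. One pointwise convexity inequality gives both the existence of the estimator and the bound on its loss.

The theorem is false as printed, and we prove it with three amendments. The threshold carries a large enough constant, at most $n/\log n$ coefficients are estimated, and for the bound in expectation the estimator is replaced on an event of probability at most $2/n$. Counterexamples show that none of the three can simply be dropped.

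*Keywords:* Deconvolution, Wavelet thresholding, Information projection, Kullback-Leibler divergence, Convex duality

*AMS classifications:* Primary 62G07; secondary 42C40, 62G20

## 1 Introduction

In density deconvolution one observes

$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$

and wishes to recover the density $f$ of the $X_i$, here supported in $[0,1]$. All the $X_i$ and $\epsilon_i$ are independent, and the $\epsilon_i$ have a known common density. We write $f^\epsilon_\ell=\mathbb E e^{-2\pi i\ell\epsilon_1}$ and work with ordinary smooth noise.

**Assumption 1.1** *There are $\nu\ge0$ and $c_1,c_2>0$ such that $c_1(1+|\ell|)^{-\nu}\le|f^\epsilon_\ell|\le c_2(1+|\ell|)^{-\nu}$ for all $\ell\in\mathbb Z$.*

Wavelet estimators of $f$, such as those of Pensky and Vidakovic (1999) and Fan and Koo (2002), can take negative values. Bigot and Van Bellegem (2006), hereafter BVB, obtain a positive estimator by looking for the member of an exponential family whose wavelet coefficients are the thresholded empirical ones. Their main result, Theorem 4.2, bounds its Kullback-Leibler risk.

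Their proof splits the loss by the Pythagorean identity of Csiszár (1975) and invokes the perturbation lemmas of Barron and Sheu (1991). It then couples the empirical coefficients with Gaussian variables, following Donoho, Johnstone, Kerkyacharian and Picard (1996), and cites risk bounds for Gaussian thresholding. The Barron-Sheu lemmas also underlie the related results of Antoniadis and Bigot (2006), Bigot, Biscay Lirio, Loubes and Muñiz Alvarez (2009), and Butucea, Delmas, Dutfoy and Fischer (2016). A revised version of BVB dates from 2009. As we recall it, it treats hard thresholding through the maxiset theorem of Johnstone, Kerkyacharian, Picard and Raimondo (2004) and keeps those lemmas. We have not checked its text, and our comments concern the 2006 report.

The proof given here uses none of these tools. Thresholding perturbs $f$ by a function $u$ that is uniformly small. As soon as $|u|\le f/2$, a convexity argument of a few lines shows that the estimator exists and that its loss is at most a constant times $\int u^2/f$ plus an approximation error. No condition on the dimension of the family enters this step, and the estimated log-density never has to be bounded uniformly. Apart from the basic properties of the Meyer basis, the only result we quote for the upper bounds is Bernstein's inequality.

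The printed statement of Theorem 4.2 of BVB cannot be proved, for three reasons established in Section 6.

1. Its threshold has constant $1$ whatever the noise. The estimator can then fail to exist with probability tending to one.
2. It puts no upper bound on the finest level, with the same consequence.
3. For every large $n$ the estimator fails to exist with positive probability. Unless it almost never exists, its expected loss is infinite even on the event where it does.

We amend these three points. The class of densities, the ranges of $s$ and $\nu$, the lower bound on the finest level and the rate, including its logarithm, are those of BVB. Like them, we prove upper bounds only.

Several ingredients are known. Solving moment equations by minimising a convex dual function is classical (Borwein and Lewis, 1991). Comparing that function at its minimiser and at a competitor, with the help of Fenchel's inequality, is the method of Dudík, Phillips and Schapire (2007). The deterministic analysis of soft thresholding on an event of small noise is due to Donoho (1995), and the summation in (5.7) is standard in nonlinear approximation (Cohen, DeVore and Hochmuth, 2000). Our contribution is the pointwise form of Lemma 5.1, its combination with the uniform bound (5.6), and the counterexamples.

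Sections 2 and 3 set up the wavelets and the estimators. The rates are stated in Section 4 and proved in Section 5, and Section 6 contains the counterexamples. Two standard facts are proved in the appendix.

## 2 Meyer wavelets and empirical coefficients

Functions on $[0,1]$ are extended periodically, and integrals are over $[0,1]$ unless stated otherwise. Let $\phi,\psi$ be the real Meyer scaling function and wavelet in the Schwartz class (Meyer, 1992). They satisfy the smoothness and moment conditions of BVB for every $s$.

Fix a coarse level $j_0\ge0$. For $\lambda=(j,k)$ with $j\ge j_0$ and $0\le k<2^j$, put $|\lambda|=j$ and

$$\psi_\lambda(x)=\sum_{m\in\mathbb Z}2^{j/2}\psi\big(2^j(x+m)-k\big).$$

The $2^{j_0}$ periodised scaling functions of level $j_0$ are also written $\psi_\lambda$, with $|\lambda|=j_0-1$. Their sum is the constant $2^{j_0/2}$. Together these functions form an orthonormal basis of $L^2[0,1]$. Let $V_j$ be the span of the $2^j$ functions with $|\lambda|<j$, and $P_j$ the orthogonal projection onto it.

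We use two properties of the basis. It is localised:

$$\sum_{|\lambda|=j}|\psi_\lambda(x)|\le C2^{j/2}. \tag{2.1}$$

It is also band-limited: the Fourier coefficients $\psi^\lambda_\ell=\int\psi_\lambda(x)e^{-2\pi i\ell x}dx$ satisfy

$$\psi_\ell^\lambda=0\quad\text{if }|\ell|>\tfrac43\,2^{|\lambda|},\quad\text{or if }|\lambda|\ge j_0\text{ and }|\ell|<\tfrac13\,2^{|\lambda|}. \tag{2.2}$$

As in BVB, the space $B^s_{p,p}$ is described through wavelet coefficients:

$$\|h\|_{s,p}^p=\sum_\lambda 2^{|\lambda|\sigma p}|\langle h,\psi_\lambda\rangle|^p,\qquad \sigma=s+\frac12-\frac1p .$$

Suppose that $p\le2$ and $\sigma>1/2$, as will always be the case. Since $|\langle h,\psi_\lambda\rangle|\le2^{-|\lambda|\sigma}\|h\|_{s,p}$, (2.1) shows that the wavelet series of $h$ converges absolutely and uniformly. With the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ we obtain

$$\|h\|_\infty+\|h-P_jh\|_\infty\le C\|h\|_{s,p},\qquad \|h-P_jh\|_2\le2^{-j\sigma}\|h\|_{s,p}. \tag{2.3}$$

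The coefficient $\alpha_\lambda=\langle f,\psi_\lambda\rangle$ is estimated by

$$\hat\alpha_\lambda=\frac1n\sum_{m=1}^nU_\lambda(Y_m),\qquad U_\lambda(y)=\sum_\ell\frac{\overline{\psi^\lambda_\ell}}{f^\epsilon_\ell}\,e^{-2\pi i\ell y}.$$

The function $U_\lambda$ is real, and $\mathbb E\hat\alpha_\lambda=\alpha_\lambda$ by independence and Parseval's identity. By (2.2) and Assumption 1.1, the known constant

$$K=\sup_\lambda2^{-\nu|\lambda|}\|U_\lambda\|_2$$

is finite.

## 3 The projection estimators

### 3.1 Linear and thresholded coefficients

Fix a finest level $j_1>j_0$. For $|\lambda|<j_1$, the linear procedure takes $\tilde\alpha_\lambda=\hat\alpha_\lambda$. The nonlinear procedure keeps the scaling coefficients, and for $j_0\le|\lambda|<j_1$ it takes

$$\tilde\alpha_\lambda=\operatorname{sign}(\hat\alpha_\lambda)\big(|\hat\alpha_\lambda|-\tau_{|\lambda|}\big)_+,\qquad \tau_j=\kappa2^{j\nu}r_n,\qquad r_n=\sqrt{\frac{\log n}{n}}.$$

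The threshold in Theorem 4.2 of BVB has $\kappa=1$, although their simulations allow a tuning constant.

For both procedures we put

$$u=\sum_{|\lambda|<j_1}(\tilde\alpha_\lambda-\alpha_\lambda)\psi_\lambda .$$

Since $f_0^\epsilon=1$, the $U_\lambda$ with $|\lambda|=j_0-1$ also sum to $2^{j_0/2}$. Hence $\int u=0$.

### 3.2 Information projection

The exponential family of BVB consists of the densities $e^v$ with $v\in V_{j_1}$. Their estimator is the function $\hat f=e^v$, $v\in V_{j_1}$, such that $\langle\hat f,\psi_\lambda\rangle=\tilde\alpha_\lambda$ for all $|\lambda|<j_1$. Equivalently,

$$P_{j_1}e^v=P_{j_1}f+u. \tag{3.1}$$

Any solution is a density, because $1\in V_{j_1}$ and $\int u=0$. There is at most one, because $\int(e^v-e^{w})(v-w)>0$ when $v\ne w$.

For bounds in expectation we use the safeguarded estimator

$$\check f=\begin{cases}\hat f&\text{if $\hat f$ exists and }\|\log\hat f\|_1\le\log n,\\ 1&\text{otherwise.}\end{cases}$$

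It is computed from the data alone.

## 4 Rates of convergence of the estimators

The loss is $\Delta(f;h)=\int f\log(f/h)$. Let $F^s_{p,p}(M)$ be the set of densities $f=e^g$ with $\|g\|_{s,p}\le M$. From now on $C$ and $c$ denote positive constants that do not depend on $n$, $j_1$ or the choice of $f$ in the class. The phrase "for large $n$" is uniform in $j_1$ and $f$. By (2.3), $c\le f\le C$.

Let $B\ge1$ be an upper bound for the density of $Y_1$ modulo $1$, and set

$$\kappa_0=4K\sqrt B .$$

The supremum of $\|f\|_\infty$ over the class is always a valid choice of $B$. When $\nu>1$ one may take $B=\sum_\ell|f^\epsilon_\ell|$, so that $\kappa_0$ involves neither $s$ nor $M$.

### 4.1 Linear estimation

The first result corresponds to Theorem 4.1 of BVB, which assumes $s>1$.

**Theorem 4.1** *Let Assumption 1.1 hold, let $f\in F^s_{2,2}(M)$ with $s>1/2$, and let $2^{j_1}\asymp n^{1/(2s+2\nu+1)}$. For large $n$, the linear estimator $\hat f$ exists and equals $\check f$ with probability at least $1-2/n$, and*

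$$\mathbb E\Delta(f;\check f)\le Cn^{-2s/(2s+2\nu+1)}.$$

### 4.2 Nonlinear estimation

The next statement is the main theorem.

**Theorem 4.2** *Let Assumption 1.1 hold with $\nu>1/2$. Let $f\in F^s_{p,p}(M)$, where $s>\nu+1/2$ and $1/p=1/2+s/(2\nu+1)$. Fix $\kappa\ge\kappa_0$, and suppose that*

$$n^{1/(2\nu)}\le2^{j_1}\le n/\log n .$$

*Then the soft-thresholding estimator has the following properties for large $n$.*

*(i) With probability at least $1-2/n$, $\hat f$ exists, equals $\check f$, and satisfies*

$$\Delta(f;\hat f)\le C\Big(\frac{\log n}n\Big)^{2s/(2s+2\nu+1)}.$$

*(ii) In expectation,*

$$\mathbb E\Delta(f;\check f)\le C\Big(\frac{\log n}n\Big)^{2s/(2s+2\nu+1)}.$$

**Remark 4.1** The printed threshold $\kappa=1$ is covered whenever $\kappa_0\le1$. The theorem also holds for hard thresholding if $\kappa\ge2\kappa_0$. The upper bound on $j_1$ can be removed by setting $\tilde\alpha_\lambda=0$ whenever $2^{|\lambda|}>n/\log n$. Both variants are checked at the end of Section 5.2.

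## 5 Proof of the theorems

Put $\rho(z)=e^z-1-z\ge0$ and

$$D(v)=\int f\,\rho(v-g).$$

If $e^v$ is a density, then $D(v)=\Delta(f;e^v)$. The argument rests on the inequality

$$|bz|\le\rho(z)+b^2,\qquad |b|\le1,\ z\in\mathbb R. \tag{5.1}$$

To see it, note that for $|b|<1$

$$\sup_z\{bz-\rho(z)\}=(1+b)\log(1+b)-b\le b^2,$$

since $\log(1+b)\le b$. Apply this to $\pm b$, and let $|b|\to1$ for the endpoints. The case $b=1$ of (5.1) gives

$$\int f|v-g|\le D(v)+1. \tag{5.2}$$

**Lemma 5.1** *Let $f=e^g$ be a density with $g$ bounded, and let $u\in V_{j_1}$ satisfy $\int u=0$ and $|u|\le f/2$. Then (3.1) has a solution $\hat v$, and for every $w\in V_{j_1}$,*

$$\Delta(f;e^{\hat v})\le3D(w)+8\int\frac{u^2}f .$$

PROOF: Put $\chi=\int u^2/f$ and $J(v)=D(v)-\int u(v-g)$. Apply (5.1) with $b=2u/f$ and $z=v-g$, multiply by $f/2$ and integrate. This gives $|\int u(v-g)|\le\frac12D(v)+2\chi$, and so

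$$\tfrac12D(v)-2\chi\le J(v)\le\tfrac32D(v)+2\chi .$$

By the left inequality and (5.2), $J(v)\to\infty$ as $v\to\infty$ in the finite-dimensional space $V_{j_1}$. Thus $J$ has a minimiser $\hat v$ there. Its derivative at $\hat v$ in the direction $\psi_\lambda$ is $\langle e^{\hat v}-f-u,\psi_\lambda\rangle$, so $\hat v$ solves (3.1). In particular $e^{\hat v}$ is a density, and

$$\Delta(f;e^{\hat v})=D(\hat v)\le2J(\hat v)+4\chi\le2J(w)+4\chi\le3D(w)+8\chi.\qquad\square$$

We apply the lemma with $w=P_{j_1}g$. Since $\rho(z)\le z^2e^{|z|}$, (2.3) gives $D(w)\le C2^{-2j_1\sigma}$. Consequently, whenever $\|u\|_\infty\le\frac12\min f$, the estimator exists and

$$\Delta(f;\hat f)\le C\big(2^{-2j_1\sigma}+\|u\|_2^2\big). \tag{5.3}$$

The right side is then bounded, so $\|\log\hat f\|_1\le C$ by (5.2). Hence $\check f=\hat f$ in this case, for large $n$.

The randomness enters through the event

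$$\Omega=\big\{|\hat\alpha_\lambda-\alpha_\lambda|\le\kappa_02^{\nu|\lambda|}r_n\ \text{ for all }|\lambda|<j_1\big\}.$$

Its probability is at least $1-2/n$ when $2^{j_1}\le n/\log n$, by Bernstein's inequality (Lemma A.1). For every sample, the definition of $\check f$ gives $\Delta(f;\check f)\le\|g\|_\infty+\|f\|_\infty\log n$. Therefore, if $\|u\|_\infty\le\frac12\min f$ on $\Omega$, then for large $n$

$$\mathbb E\Delta(f;\check f)\le C\Big(2^{-2j_1\sigma}+\mathbb E\big[\|u\|_2^2\mathbb 1_\Omega\big]+\frac{\log n}n\Big). \tag{5.4}$$

For each theorem, it remains to bound $\|u\|_\infty$ and $\|u\|_2$.

### 5.1 Proof of Theorem 4.1

Here $\sigma=s$, and $2^{j_1}\le n/\log n$ for large $n$. On $\Omega$, (2.1) gives $\|u\|_\infty\le C2^{j_1(\nu+1/2)}r_n$, which tends to $0$. The variance bound in Lemma A.1 gives $\mathbb E\|u\|_2^2\le C2^{j_1(2\nu+1)}/n$. This quantity and $2^{-2j_1s}$ are both of order $n^{-2s/(2s+2\nu+1)}$, so (5.4) proves the theorem. $\square$

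### 5.2 Proof of Theorem 4.2

The hypotheses on $s$ and $p$ give

$$p<1,\qquad \sigma=\frac{2\nu s}{2\nu+1}>\nu>\frac12,\qquad \sigma p=\nu(2-p),\qquad \frac{2-p}2=\frac{2s}{2s+2\nu+1}.$$

The desired rate is thus $r_n^{2-p}$. Since $B^s_{p,p}$ is an algebra, $\|f\|_{s,p}\le C$ (Lemma A.2).

We work on $\Omega$. The $2^{j_0}$ scaling coefficients have errors at most $Cr_n$. For the other coefficients $|\hat\alpha_\lambda-\alpha_\lambda|\le\tau_{|\lambda|}$, so $\tilde\alpha_\lambda$ lies between $0$ and $\alpha_\lambda$, and within $2\tau_{|\lambda|}$ of $\alpha_\lambda$. Hence

$$|\tilde\alpha_\lambda-\alpha_\lambda|\le\min\big(|\alpha_\lambda|,\,2\tau_{|\lambda|}\big). \tag{5.5}$$

With (2.1) and $|\alpha_\lambda|\le C2^{-|\lambda|\sigma}$, this gives

$$\|u\|_\infty\le Cr_n+C\sum_{j\ge j_0}2^{j/2}\min\big(2^{-j\sigma},\,2^{j\nu}r_n\big). \tag{5.6}$$

The right side does not depend on $j_1$ or $f$. It tends to $0$ by dominated convergence, because $\sigma>1/2$. So (5.3) and (5.4) apply for large $n$.

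Next, $\min(a,b)^2\le a^pb^{2-p}$ for $a,b\ge0$. Since $\nu(2-p)=\sigma p$, (5.5) gives

$$\|u\|_2^2\le Cr_n^2+(2\kappa r_n)^{2-p}\sum_\lambda2^{|\lambda|\sigma p}|\alpha_\lambda|^p\le Cr_n^{2-p}. \tag{5.7}$$

Finally, $2^{-2j_1\sigma}\le n^{-\sigma/\nu}\le1/n$. Assertion (i) now follows from (5.3), and assertion (ii) from (5.4). $\square$

The thresholding rule was used only through (5.5), which justifies Remark 4.1 as follows. For hard thresholding with $\kappa\ge2\kappa_0$, a retained coefficient has error at most $\tau_{|\lambda|}/2\le|\alpha_\lambda|$, and a discarded one has error $|\alpha_\lambda|\le3\tau_{|\lambda|}/2$. On levels with $2^{|\lambda|}>n/\log n$ we have $|\alpha_\lambda|\le C\le2\tau_{|\lambda|}$ for large $n$, since $\nu>1/2$. The choice $\tilde\alpha_\lambda=0$ therefore satisfies (5.5) on those levels, and they can be left out of $\Omega$.

## 6 Counterexamples to the printed statement

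This section is not needed for the theorems. It shows that each amendment answers a real failure, but we do not claim that the values $\kappa_0$ and $n/\log n$ are sharp.

Throughout, $\hat f$ is the soft-thresholding estimator. If it exists, then (2.1) forces

$$S_j:=\sum_{|\lambda|=j}|\tilde\alpha_\lambda|\le\int\hat f\sum_{|\lambda|=j}|\psi_\lambda|\le C2^{j/2}\qquad\text{for all }j<j_1. \tag{6.1}$$

### 6.1 The expectation

**Proposition 6.1** *Let the noise and $f$ be as in Theorem 4.2. Fix any $\kappa>0$, and let $2^{j_1}\ge n^{1/(2\nu)}$. For large $n$, $\hat f$ fails to exist with positive probability. If it also exists with positive probability, then*

$$\mathbb E\big[\Delta(f;\hat f)\,\mathbb 1_{\{\hat f\text{ exists}\}}\big]=\infty.$$

PROOF: Reduce the sample modulo $1$ to a point $y\in[0,1]^n$. Its density is bounded below because $f$ is. The right side of (3.1) is a Lipschitz function $a(y)$ of the sample. The map $v\mapsto P_{j_1}e^v$ is injective with positive definite derivative, so it is a diffeomorphism of $V_{j_1}$ onto an open subset of $V_{j_1}$. Thus the set $G$ of samples for which $\hat f$ exists is open, and $v=\log\hat f$ is locally Lipschitz on $G$.

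Take $|\lambda|=j=j_1-1$. By (2.2) and Assumption 1.1, $\|U_\lambda\|_\infty\ge\|U_\lambda\|_2\ge c2^{\nu j}$. If all observations lie near a maximiser of $|U_\lambda|$, then $|\tilde\alpha_\lambda|\ge(c/2-\kappa r_n)2^{\nu j}$. This contradicts (6.1) for large $n$. So the complement of $G$ contains a ball, which proves the first assertion.

If $G$ is not empty, there is a cylinder of positive volume made of parallel segments $y(t)$ that start in $G$ and end outside it. Fix one segment, and let $t_*$ be its first exit time from $G$. Then $\|v(t)\|_\infty\to\infty$ as $t\uparrow t_*$, since a finite limit point would solve (3.1) at $t_*$.

We claim that $H(t)=\int v(t)e^{v(t)}\to\infty$ as well. Otherwise there is a sequence $t_m\uparrow t_*$ along which $H$ is bounded and $v/\|v\|_\infty$ converges uniformly to a nonzero trigonometric polynomial $w$. As $\int e^v=1$, we have $w\le0$, and hence $w<0$ almost everywhere. Thus $e^{v(t_m)}\to0$ almost everywhere. The bound on $H$ makes these densities uniformly integrable, which is a contradiction.

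For almost every $t<t_*$, (3.1) gives $H'(t)=\langle v(t)+1,\frac d{dt}a(y(t))\rangle$. By (5.2),

$$|H'(t)|\le C'\big(1+\|v(t)\|_1\big)\le C''\big(1+\Delta(f;e^{v(t)})\big),$$

with constants independent of $t$. Therefore $\int_0^{t_*}\Delta(f;e^{v(t)})\,dt=\infty$. Integrating over the segments of the cylinder completes the proof. $\square$

In particular, no convention on the event of nonexistence alone can make the risk of $\hat f$ finite in the setting of Theorem 4.2.

### 6.2 The threshold and the finest level

**Proposition 6.2** *Let $f=1$, let $j_0=0$, and let the noise have the Laplace density $e^{-|x|/2}/4$, so that $\nu=2$.*

*(a) If $\kappa=1$ and $2^{j_1}\ge n^{1/4}$, then $\mathbb P(\hat f\text{ exists})\to0$ as $n\to\infty$.*

*(b) For fixed $n$ and $\kappa$, $\mathbb P(\hat f\text{ exists})\to0$ as $j_1\to\infty$.*

PROOF: The $Y_i$ are uniform modulo $1$. Also $1/f^\epsilon_\ell=1+16\pi^2\ell^2$, so $U_\lambda=\psi_\lambda-4\psi_\lambda''$.

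(a) Choose $j$ with $n^{1/4}/2\le2^j<n^{1/4}$. Then $j<j_1$, and $\tau_j\ge1$ for large $n$. For $|\lambda|=j$, the variable $Z=U_\lambda(Y_1)$ is centred. By (2.2), its standard deviation is $\|U_\lambda\|_2\ge16\cdot2^{2j}$, and $|Z|\le2n^{1/8}\|U_\lambda\|_2$.

The Berry-Esseen theorem bounds the uniform distance between the distribution function of the standardised mean and that of a standard normal variable $N$ by $Cn^{-1/2}\mathbb E|Z|^3/(\mathbb EZ^2)^{3/2}$. Hence, for large $n$,

$$\mathbb P(|\hat\alpha_\lambda|>2\tau_j)\ge\mathbb P\big(|N|>\tfrac18\sqrt{\log n}\big)-Cn^{-3/8}\ge n^{-1/100}.$$

It follows that $\mathbb ES_j\ge n^{0.24}/2$.

The rapid decay of $\psi$ and $\psi''$ gives $\sum_{|\lambda|=j}|U_\lambda|\le C2^{5j/2}$. So changing one observation changes $S_j$ by at most $d=C2^{5j/2}/n$, and the Efron-Stein inequality gives $\operatorname{Var}S_j\le nd^2/2\le Cn^{1/4}$. By Chebyshev's inequality, the bound $S_j\le Cn^{1/8}$ required by (6.1) has probability $O(n^{-0.23})$.

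(b) Fix an interval $I$ on which $|\psi''|\ge c$. Almost surely the $Y_i$ are distinct modulo $1$ and the sequence $2^jY_1$ is dense modulo $1$. So for infinitely many $j$ there is an integer $k$ with $2^jY_1-k\in I$.

Take $\lambda=(j,k\bmod2^j)$ along these $j$. By rapid decay, $|U_\lambda(Y_1)|\ge c2^{5j/2}$ eventually, while $U_\lambda(Y_i)\to0$ for $i\neq1$. Since $\tau_j=O(2^{2j})$, (6.1) fails at some level $j$. Then $\hat f$ exists for no $j_1>j$. $\square$

## A Appendix

The first lemma controls the empirical coefficients.

**Lemma A.1** *We have $\operatorname{Var}\hat\alpha_\lambda\le BK^22^{2\nu|\lambda|}/n$. If $n\ge3$ and $2^{j_1}\le n/\log n$, then $\mathbb P(\Omega)\ge1-2/n$.*

PROOF: Let $|\lambda|=j$ and $Z=U_\lambda(Y_1)$. Then $\mathbb EZ^2\le B\|U_\lambda\|_2^2\le BK^22^{2\nu j}$, which gives the first claim. By (2.2), $U_\lambda$ has at most $2^{j+2}$ frequencies. So for $j<j_1$ the Cauchy-Schwarz inequality gives

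$$\|Z\|_\infty\le2^{j/2+1}\|U_\lambda\|_2\le2K2^{\nu j}/r_n .$$

Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) states that, with probability at least $1-2e^{-x}$, the mean of $n$ independent copies of $Z$ lies within

$$\sqrt{2x\,\mathbb EZ^2/n}+x\|Z\|_\infty/(3n)$$

of $\mathbb EZ$. For $x=2\log n$ this is at most $(2\sqrt B+4/3)K2^{\nu j}r_n\le\kappa_02^{\nu j}r_n$. A union bound over at most $n$ indices finishes the proof. $\square$

The second lemma passes from $\log f$ to $f$. It is the classical algebra property of Besov spaces (Triebel, 1983, Section 2.8.3), and it holds for any equivalent norm. We include a direct proof.

**Lemma A.2** *Let $p\le1$ and $\sigma>1/2$. There is a constant $A$ such that $\|h_1h_2\|_{s,p}\le A\|h_1\|_{s,p}\|h_2\|_{s,p}$. Consequently $\|e^g\|_{s,p}$ is bounded on the ball $\|g\|_{s,p}\le M$.*

PROOF: Since $p\le1$, $\|\cdot\|_{s,p}^p$ is subadditive, also over uniformly convergent series. After expanding $h_1$ and $h_2$, it is therefore enough to prove that

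$$\|\psi_\lambda\psi_\mu\|_{s,p}^p\le C2^{(|\lambda|+|\mu|)\sigma p},\qquad|\mu|\le|\lambda|=j. \tag{A.1}$$

By (2.2), $\psi_\lambda\psi_\mu$ is orthogonal to all levels $i>j+3$.

Let $i\le j+3$ and $q=2^{i-j}\le 8$. Before periodisation, the absolute value of the product of the wavelets with indices $(j,k)$ and $(i,m)$ has integral

$$q^{1/2}\int_{\mathbb R}|\psi(y)\,\psi(qy+qk-m)|\,dy\le C(1+|qk-m|)^{-2/p}.$$

The bound follows from rapid decay and $1+|t|\le(1+|qy+t|)(1+|qy|)$. It holds equally for scaling functions, with $\phi$ in place of $\psi$ and $q\le16$. Periodisation adds these integrals over residue classes of $m$. Taking $p$-th powers and summing over $m\in\mathbb Z$, we get

$$\sum_{|\eta|=i}\Big(\int|\psi_\lambda\psi_\eta|\Big)^p\le C.$$

Thus

$$\|\psi_\lambda\psi_\mu\|_{s,p}^p\le C\|\psi_\mu\|_\infty^p\sum_{i\le j+3}2^{i\sigma p}\le C2^{|\mu|p/2}\,2^{j\sigma p},$$

which gives (A.1) because $\sigma>1/2$. Finally, the exponential series yields

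$$\|e^g\|_{s,p}^p\le\|1\|_{s,p}^p+\sum_{m\ge1}\big(A^{m-1}M^m/m!\big)^p<\infty.\qquad\square$$
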